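\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\PW}{P\mathcal{W}}

\begin{document}
\title{The mean of projective Wishart distributions\\ from the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A projective Wishart distribution is the law of a Wishart matrix rescaled to have determinant one. Chevallier showed that its unique Fr\'echet mean for the affine-invariant distance is the rescaled covariance parameter. We give a short direct proof, valid in every dimension in the real and complex cases. It consists of one triangle inequality and an average over cyclic permutations of eigenvalues. It uses no curvature, no existence or uniqueness theorem for means, and no formula for the density of a Wishart matrix or of its eigenvalues. We also recover the expression of the density in the $2\times2$ case.
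\end{abstract}

\noindent\textbf{keywords}: Wishart distributions, positive definite matrices, Fr\'echet means, convexity.

\section{Introduction}

If the $n$ columns of a matrix $Y$ are independent centered Gaussian vectors of covariance $\Sigma$, then $YY^*$ follows a Wishart distribution, see \cite{Muirhead}. Rescaling $YY^*$ to determinant one gives the projective Wishart distribution of Chevallier \cite{Chevallier}. The main theorem of \cite{Chevallier} states that this distribution has a unique Fr\'echet mean for the affine-invariant distance, namely the multiple $\bar\Sigma$ of $\Sigma$ with determinant one.

The proof in \cite{Chevallier} shows that the set of means is stable under a group of isometries, determines the fixed points of this group, and checks integrability with the joint density of the eigenvalues. A stable set need not consist of fixed points, so the argument also rests on the existence and uniqueness of means in nonpositive curvature, see \cite{Sturm}. A second route is known for complex Wishart matrices before rescaling. One computes the expected matrix logarithm \cite{Smith,Zhuang,Chau}, and identifies the mean by the same existence and uniqueness theorem together with a first order condition \cite{Chau}.

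Our proof compares $\bar\Sigma$ directly with every other point, so that existence, uniqueness and the value of the mean come from the same inequality. Take $\Sigma=I$. Any other point can be diagonalized, and permuting its eigenvalues cyclically does not change its mean squared distance to the sample. The logarithms of the permuted matrices add up to zero. It is therefore enough to know that the distance is convex in these logarithms, and this follows in one line from the triangle inequality.

The convexity statement is not new. It is usually deduced from the exponential metric increasing property \cite[Chapter 6]{Bhatia}, and Weber and Sra \cite[Appendix A]{Weber} treat the squared distance by an integral representation. Our argument for it is the classical Euclidean one of doubling a median of a triangle, with matrix inversion as the point reflection. Point reflections are used in \cite{Aveni} to find the means of radially decreasing densities, but projective Wishart densities are not radial for matrices of size three or more. Averaging a symmetric convex function over permutations is also classical, and permutation symmetry is applied to Wishart matrices in \cite{Zhuang}.

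Section \ref{sec:wishart} defines the distributions and section \ref{sec:geometry} the distance. Section \ref{sec:properties} proves the theorem on the mean, and then the formulas of \cite{Chevallier} for the density.

\section{Wishart distributions}
\label{sec:wishart}

Let $K=\mathbb R$ or $\mathbb C$, and $k=\dim_{\mathbb R}K$. We write $A^*$ for the conjugate transpose; when $K=\mathbb R$, Hermitian means symmetric and unitary means orthogonal. Let $\mathcal P_d(K)$ be the set of $d\times d$ Hermitian positive definite matrices, and put
$$
\mathcal S=\{x\in\mathcal P_d(K):\det x=1\},\qquad
\bar X=\pi(X)=(\det X)^{-1/d}X\in\mathcal S
$$
for $X\in\mathcal P_d(K)$.\footnote{The exponent $1/d$ is misprinted as $d$ in \cite{Chevallier}.}

Fix $\Sigma\in\mathcal P_d(K)$. Let $Y$ be a $d\times n$ matrix with independent centered Gaussian columns of covariance $\Sigma$, circular in the complex case. Its density is proportional to
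\begin{equation}
\label{eq:gauss}
\exp\left(-\tfrac k2\tr(\Sigma^{-1}YY^*)\right).
\end{equation}
We assume throughout that $n\ge d$, which is the condition for $YY^*$ to be almost surely invertible. The projective Wishart distribution $\PW(\Sigma,n)$ is the law of $\pi(YY^*)$. It gives positive mass to every nonempty open subset of $\mathcal S$, because (\ref{eq:gauss}) is positive and $Y\mapsto\pi(YY^*)$ maps the matrices of rank $d$ continuously onto $\mathcal S$.

A matrix $G$ with $|\det G|=1$ acts on $\mathcal P_d(K)$ and on $\mathcal S$ by $G\cdot X=GXG^*$. Replacing $Y$ by $GY$ shows that this action sends $\PW(\Sigma,n)$ to $\PW(G\cdot\Sigma,n)$. Multiplying $Y$ by a scalar shows that $\PW(\Sigma,n)=\PW(\bar\Sigma,n)$.

\section{The distance on $\mathcal S$}
\label{sec:geometry}

Up to a constant factor, which has no effect on means, the affine-invariant distance is
$$
\delta(x,y)=\|\log(x^{-1/2}yx^{-1/2})\|=\Big(\sum_{i=1}^d\log^2\lambda_i(x^{-1}y)\Big)^{1/2},
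$$
where $\|\cdot\|$ is the Frobenius norm and the $\lambda_i$ are the eigenvalues. The last expression is continuous and symmetric in $x,y$, and it gives at once
\begin{equation}
\label{eq:identities}
\delta(G\cdot x,G\cdot y)=\delta(x,y)=\delta(x^{-1},y^{-1}),
\qquad
\delta(y,y^{-1})=2\delta(I,y).
\end{equation}

The only other property we need is that $\delta$ is indeed a distance. This is standard \cite{Bhatia}. We recall a direct verification of the triangle inequality, to make clear that it does not depend on curvature. By (\ref{eq:identities}) the intermediate point can be taken to be $I$. Put $A=\log x$, $Z_t=e^{-tA/2}ye^{-tA/2}$ and $\psi(t)=\tr\log^2Z_t$. The rule $(\tr f(Z_t))'=\tr(f'(Z_t)Z_t')$ holds for polynomials, hence by approximation for $f\in C^1(0,\infty)$. With the Cauchy--Schwarz inequality it gives
$$
\psi'(t)=-2\tr(A\log Z_t)\le2\|A\|\sqrt{\psi(t)}.
$$
Thus $(\sqrt{\psi+\varepsilon})'\le\|A\|$ for all $\varepsilon>0$. Integrating over $[0,1]$ and letting $\varepsilon\to0$ yields $\delta(x,y)\le\delta(x,I)+\delta(I,y)$.

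\section{Properties of projective Wishart distributions}
\label{sec:properties}

The theorem on the mean relies on a convexity lemma and an integrability lemma. Let $\mathcal D$ be the vector space of real diagonal $d\times d$ matrices of trace zero.

\begin{lemma}
\label{lm:convex}
For every $y\in\mathcal S$, the function $a\mapsto\delta(e^a,y)$ is convex on $\mathcal D$.
\end{lemma}

\begin{proof}
For $x,z\in\mathcal S$, the triangle inequality and (\ref{eq:identities}) give
$$
2\delta(I,z)=\delta(z,z^{-1})\le\delta(x,z)+\delta(x,z^{-1})=\delta(x,z)+\delta(x^{-1},z).
$$
Given $a,h\in\mathcal D$, take $x=e^h$ and $z=e^{-a/2}\cdot y$, and apply the isometry $e^{a/2}$:
$$
2\delta(e^a,y)\le\delta(e^{a+h},y)+\delta(e^{a-h},y).
$$
The function is thus midpoint convex. Being continuous, it is convex.
\end{proof}

\begin{lemma}
\label{lm:finite}
If $y\sim\PW(I,n)$, then $\mathbb E\,\delta(I,y)^2<\infty$.
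\end{lemma}

\begin{proof}
Let $X=YY^*$ have eigenvalues $\lambda_i$. The sum $\sum_i(c-\log\lambda_i)^2$ is smallest when $c$ is the average of the $\log\lambda_i$, and it then equals $\delta(I,\bar X)^2$. The choice $c=\log\tr X$ makes all the differences nonnegative, so
$$
\delta(I,\bar X)\le\sum_i(\log\tr X-\log\lambda_i)=d\log\tr X-\log\det X.
$$
Here $k\tr X\sim\chi^2_{kdn}$. By Gram--Schmidt, as in Bartlett's decomposition \cite{Muirhead}, $\det X=\prod_i\rho_i^2$, where $\rho_i$ is the distance from the $i$th row of $Y$ to the span of the previous rows. Conditioning on these rows gives $k\rho_i^2\sim\chi^2_{k(n-i+1)}$. The lemma follows, since the logarithm of a $\chi^2$ variable has moments of all orders.
\end{proof}

\subsection{Fr\'echet means}

The Fr\'echet means of $\PW(\Sigma,n)$ are the minimizers on $\mathcal S$ of
$$
\Phi_\Sigma(x)=\mathbb E\,\delta(x,y)^2,\qquad y\sim\PW(\Sigma,n).
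$$

\begin{theorem}[{\cite[Theorem 1]{Chevallier}}]
\label{th:mean}
For $\Sigma\in\mathcal P_d(K)$ and $n\ge d$, the distribution $\PW(\Sigma,n)$ has exactly one Fr\'echet mean, which is $\bar\Sigma$.
\end{theorem}

\begin{proof}
When $|\det G|=1$, section \ref{sec:wishart} and (\ref{eq:identities}) give $\Phi_{G\cdot I}(G\cdot x)=\Phi_I(x)$. Taking $G=\bar\Sigma^{1/2}$ reduces the theorem to the case $\Sigma=I$. Taking $G$ unitary shows that $\Phi_I(x)$ depends only on the unordered eigenvalues of $x$.

Let $x\in\mathcal S$, $x\ne I$. Put the logarithms of its eigenvalues on the diagonal of a matrix $a_1\in\mathcal D$, and let $a_1,\dots,a_d$ be the $d$ cyclic shifts of this diagonal. Then $\Phi_I(e^{a_j})=\Phi_I(x)$ for all $j$, and $\sum_ja_j=0$. By Lemma \ref{lm:convex}, for every $y\in\mathcal S$,
$$
\delta(I,y)^2\le\Big(\frac1d\sum_{j=1}^d\delta(e^{a_j},y)\Big)^2\le\frac1d\sum_{j=1}^d\delta(e^{a_j},y)^2.
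$$
Since $a_1\ne0$, the $a_j$ are not all equal. At $y=e^{a_1}$ one of the distances therefore vanishes and another does not. The second inequality is thus strict at this point, and on a neighborhood of it, which has positive probability. As $\Phi_I(I)$ is finite by Lemma \ref{lm:finite}, taking expectations gives $\Phi_I(I)<\Phi_I(x)$.
\end{proof}

The same proof shows that $\bar\Sigma$ is the only minimizer of $\mathbb E\,\delta(x,y)^p$ for every $p>1$.

\subsection{Densities in the $2\times2$ case}

This subsection is independent of Theorem \ref{th:mean}. Densities are taken with respect to the invariant volume of $\mathcal S$. This is the nonzero $SL_d(K)$-invariant Borel measure that is finite on compact sets; it is unique up to a factor because the action is transitive \cite[Section 2.6]{Folland}. As in \cite{Chevallier}, we integrate out the scale. Starting from the Gaussian density (\ref{eq:gauss}) makes the Wishart density unnecessary.

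\begin{theorem}[{\cite[Eq.~(2), Theorems 2 and 3]{Chevallier}}]
For $n\ge d$, the density of $\PW(\Sigma,n)$ at $x$ is proportional to $\tr(\bar\Sigma^{-1}x)^{-kdn/2}$. When $d=2$, it is a function of the distance to $\bar\Sigma$, proportional to
$$
\cosh\big(\delta(x,\bar\Sigma)/\sqrt2\big)^{-kn}.
$$
\end{theorem}

\begin{proof}
For a $d\times n$ matrix $Y$ of rank $d$, write $YY^*=rx$ with $r>0$ and $x\in\mathcal S$. For a Borel set $B\subset\mathcal S$, put
$$
\nu(B)=\operatorname{Leb}\{Y:x\in B,\ r\le1\}.
$$
This measure is nonzero. It is finite on compact sets because $\|Y\|^2=r\tr x$. It is invariant because, for $G\in SL_d(K)$, the map $Y\mapsto GY$ preserves Lebesgue measure and sends $(x,r)$ to $(G\cdot x,r)$. Hence $\nu$ is the invariant volume.

Let $N=kdn/2$. The dilation $Y\mapsto\sqrt t\,Y$ gives
$$
\operatorname{Leb}\{Y:x\in B,\ r\le t\}=t^N\nu(B),
$$
so the image of Lebesgue measure under $Y\mapsto(x,r)$ is $\nu\otimes Nr^{N-1}\mathrm dr$. By (\ref{eq:gauss}), the density of $x$ is proportional to
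$$
\int_0^\infty e^{-\frac k2r\tr(\Sigma^{-1}x)}r^{N-1}\,\mathrm dr\ \propto\ \tr(\bar\Sigma^{-1}x)^{-N}.
$$
When $d=2$, we have $N=kn$, and the eigenvalues of $\bar\Sigma^{-1}x$ are $e^{\pm u}$ with $u=\delta(x,\bar\Sigma)/\sqrt2$. The trace is then $2\cosh u$.
\end{proof}

Normalizing the distance as $\delta/\sqrt2$ gives the form stated in \cite{Chevallier}.

\section{Conclusion}

The Fr\'echet mean of a projective Wishart distribution can be identified without any general theory of means. The triangle inequality makes the distance convex in the logarithm of a diagonal matrix, and cyclic symmetry then locates the minimum. After the reduction to $\Sigma=I$, the Gaussian model enters only through unitary invariance, full support and a finite second moment. The proof therefore applies to every distribution on $\mathcal S$ with these three properties.

\begin{thebibliography}{10}

\bibitem{Aveni}
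Aveni, A., Bladt, M., Mukherjee, S.: Uniform consistency of generalized Fr\'echet means. arXiv:2408.07534 (2024).

\bibitem{Bhatia}
Bhatia, R.: Positive Definite Matrices. Princeton University Press (2007).

\bibitem{Chau}
Chau, J., von Sachs, R.: Intrinsic wavelet regression for curves of Hermitian positive definite matrices. arXiv:1701.03314 (2017).

\bibitem{Chevallier}
Chevallier, E.: Projective Wishart distributions. arXiv:2407.09582 (2024).

\bibitem{Folland}
Folland, G. B.: A Course in Abstract Harmonic Analysis. CRC Press (1995).

\bibitem{Muirhead}
Muirhead, R. J.: Aspects of Multivariate Statistical Theory. Wiley (1982).

\bibitem{Smith}
Smith, S. T.: Covariance, subspace, and intrinsic Cram\'er--Rao bounds. IEEE Transactions on Signal Processing \textbf{53}, 1610--1630 (2005).

\bibitem{Sturm}
Sturm, K.-T.: Probability measures on metric spaces of nonpositive curvature. Contemporary Mathematics \textbf{338}, 357--390 (2003).

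\bibitem{Weber}
Weber, M., Sra, S.: On a class of geodesically convex optimization problems solved via Euclidean MM methods. arXiv:2206.11426 (2022).

\bibitem{Zhuang}
Zhuang, L., Walden, A. T.: Intrinsic analysis of the sample Fr\'echet mean and sample mean of complex Wishart matrices. arXiv:1711.10646 (2017).

\end{thebibliography}

\end{document}
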